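\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Mf}{\mathcal M_f}
\newcommand{\Mx}{\mathcal M_x}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bI}{\mathbf I}

\title{Cross-Task Learning without a Denominator:\\
A Sharp Depth Law for Linear Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
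\maketitle

\begin{abstract}
A Transformer that stores a low-dimensional task family can learn a new task
in context at a rate whose exponent is free of all dimensions. Shi, Lai,
Cloninger and Liao obtain this with a Softmax partition of unity. We determine
how much of the effect survives when attention is not normalized. Consider
uniformly $\alpha$-H\"older families of covering dimension $d_f\ge1$ on a
domain of dimension $d_x>2\alpha$. For predictors of degree $D$ in the $n$
context labels, the optimal worst-case risk is
$\widetilde\Theta(n^{-1}+D^{-2}n^{-\kappa})$, where $\kappa<1$ is explicit and
tends to zero as both dimensions grow. For $L\ge C\log\log n$ layers of linear
attention it is $\widetilde\Theta(n^{-1}+9^{-L}n^{-\kappa})$. The lower bounds
hold at every depth and width, with arbitrary input features and unlimited
pretraining. Thus linear attention needs $(1-\kappa)\log_9n+O(\log\log n)$
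layers to reach the rate $\widetilde O(1/n)$. Three layers suffice once the
scores are divided by their sum, and $\Theta(\log\log n)$ unnormalized layers
are necessary and sufficient if the labels may be embedded nonlinearly. The
upper bounds rest on a randomized polynomial partition of unity, which selects
among polynomially many anchor functions without any division.
\end{abstract}

\section{Introduction}

In in-context learning (ICL), a pretrained Transformer reads $n$ labeled
examples of a new task and predicts the label of a query with no change to its
weights \cite{garg}. Pretraining can shorten the required context because the
weights can store what the tasks have in common. Shi, Lai, Cloninger and Liao
\cite{shi} made this quantitative for families of H\"older functions whose
$L^2$ covering numbers grow like $r^{-d_f}$. Their network stores the centers
of a cover, called anchor functions, and averages them with the weights of a
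Softmax partition of unity (POU). Given enough pretraining, its risk is
$\widetilde O(n^{-1/3})$. The exponent depends neither on $d_f$ nor on the
input dimension $d_x$.

The embedding and all three feed-forward layers in that construction compute
affine maps, so Softmax attention is its only nonlinearity. Much of ICL theory
removes the Softmax and studies linear attention \cite{oswald,sun,letey}. One
might expect a few extra layers to compensate. Each layer triples the
polynomial degree, the cover has only polynomially many elements, and
logarithmic degree suffices to interpolate any function on polynomially many
binary strings. We therefore ask:
\begin{itemize}
\item[\bf Q1:] \emph{How much does knowing a nonlinear task family help a
predictor that has degree $D$ in the labels?}
\item[\bf Q2:] \emph{How many layers of linear attention replace the Softmax
POU, and which part of the Softmax are they replacing?}
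\end{itemize}

We answer both questions, with risk bounds that match up to logarithmic
factors. Table~\ref{tab:depth} lists the resulting depths. The bounds involve
the exponent
\[
\kappa=\frac{2}{2+\min\{d_f,p\}\,(1-2/p)},\qquad p=\frac{d_x}{\alpha}>2 .
\]

\begin{table}[t]
\centering
\caption{Depth needed for risk $\widetilde O(1/n)$ on all task families of
covering dimension $d_f$. The lower bounds allow any width. The upper bounds
use size polynomial in $n$.}
\label{tab:depth}
\smallskip
\begin{tabular}{lll}
\toprule
Attention weights & Embedding of the label & Depth\\
\midrule
bilinear scores & affine & $(1-\kappa)\log_9n+O(\log\log n)$\\
bilinear scores & arbitrary & $\Theta(\log\log n)$\\
bilinear scores divided by their sum & affine & at most $3$\\
\bottomrule
\end{tabular}
\end{table}

The obstruction is a simple family: choose one of many known shapes $u_l$ and
scale it by an unknown $t\in[-1,1]$. A polynomial that is accurate along each
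segment $\{tu_l\}$ must have nearly the right derivative at the origin in each
direction $u_l$. All these derivatives come from one linear map, and no linear
map can fit that many directions. Most of our work goes into showing that no
family is harder than this one. Our contributions are as follows.

\begin{enumerate}
\item \textbf{A degree law.} The optimal risk at label degree $D$ is
$\widetilde\Theta(n^{-1}+D^{-2}n^{-\kappa})$ for all $D\ge1$
(Theorem~\ref{thm:degree}). In particular, predictors of degree $n^{o(1)}$
have the same worst-case exponent as linear smoothers.

\item \textbf{A partition of unity without division.} Given $K$ distances in
$[0,R]$, one of them at most $\epsilon$, we construct random polynomials of
degree $\widetilde O(R/\epsilon)$ that with high probability form almost
exactly a convex combination of nearby anchors (Lemma~\ref{lem:pou}). No
separation or doubling condition is needed.

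\item \textbf{A depth law.} After $O(\log\log n)$ initial layers, the optimal
risk of linear attention falls by a factor $9$ per layer until it reaches
$1/n$, up to one overall polylogarithmic factor (Theorem~\ref{thm:depth}).

\item \textbf{The role of the denominator.} Normalizing the scores, with no
exponential, reduces the required depth to three. Tokenizing the labels instead
reduces it to $\Theta(\log\log n)$ (Theorem~\ref{thm:escape}).
\end{enumerate}

Section~\ref{sec:setup} defines the problem and the networks.
Section~\ref{sec:main} presents the construction and the theorems, and
Section~\ref{sec:related} compares them with earlier work. The theorems are
proved in Section~\ref{sec:proofs} and the supporting results in the
appendices.

\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$. For a function $u$, the norm $\|u\|$ is that of
$L^2(\rho_x)$, and $\|u\|_n^2=n^{-1}\sum_{i\le n}u(x_i)^2$. For a matrix,
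$\|\cdot\|$ is the operator norm. The map $\pi$ clips a real number to
$[-1,1]$. Positive constants $c,C$ may change between lines and depend only on
the parameters in Assumptions~\ref{as:task} and~\ref{as:input}. Throughout,
$n$ exceeds such a constant. A tilde hides powers of $\log n$.

\section{Problem Setup and Transformer Architecture}\label{sec:setup}

\subsection{In-Context Regression Problem}

We use the model of \cite{shi}. A task $f$ is drawn from a distribution
$\rho_f$ on a family $\Mf$ of functions on $\Mx\subset[0,1]^d$. Independently,
$x_1,\dots,x_{n+1}$ are i.i.d.\ from a distribution $\rho_x$ on $\Mx$. The
prompt $\mathfrak s$ consists of these inputs and the labels $y_i=f(x_i)$ for
$i\le n$. As in \cite{shi}, predictions are clipped, and the risk of a
predictor $T$ is
\[
\cL(T)=\EE\big(\pi(T(\mathfrak s))-f(x_{n+1})\big)^2 .
\]
Our tasks take values in $[-1,1]$, so clipping can only help and the lower
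bounds also hold without it. For a class $\mathcal G$ of predictors, put
\[
\cR_n(\mathcal G)=\sup_{(\Mx,\rho_x,\Mf,\rho_f)}\ \inf_{T\in\mathcal G}\cL(T).
\]
The supremum runs over all instances satisfying the assumptions of
Section~\ref{sec:assumptions}. The predictor is chosen after the instance.
A lower bound on $\cR_n(\mathcal G)$ therefore applies to every training method
with values in $\mathcal G$, for any number of pretraining prompts.

\subsection{Transformer Architecture}

A network acts on a matrix with $P\ge n+1$ columns. The initial matrix $\bZ_0$
has columns $E_i(x_i,y_i)$ for $i\le n$, then $E_{n+1}(x_{n+1})$, and then
constant padding columns. The measurable maps $E_i$ may depend on the position
$i$. Each layer has finitely many heads and computes
\[
\bZ\longmapsto \bZ+\sum_h\mathbf V^h\bZ\mathbf A^h,
\qquad\text{with scores }\ \mathbf S^h=\bZ^\top\mathbf W^h\bZ .
\]
In \emph{linear attention}, $\mathbf A^h=\mathbf S^h$. In \emph{normalized
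linear attention} (cf.\ \cite{kathar}), each column of $\mathbf S^h$ is divided
by its sum. In that case we require nonnegative scores and positive column sums
whenever the labels lie in $[-1,1]$. The output is a linear functional of the
last matrix.

\begin{definition}[Predictor Classes]
The class $\cP_D$ contains all measurable predictors that, for each fixed
$(x_1,\dots,x_{n+1})$, are polynomials of total degree at most $D$ in
$(y_1,\dots,y_n)$. We also define three classes of $L$-layer networks, with no
restriction on width, heads, padding or weights:
\begin{itemize}
\item $\cT_L^{\rm lin}$ uses linear attention and $E_i(x,y)=a_i(x)+y\,b_i(x)$
for arbitrary maps $a_i,b_i$.
\item $\cT_L^{\rm norm}$ uses the same embeddings with normalized linear
attention.
\item $\cT_L^{\rm tok}$ uses linear attention and arbitrary $E_i$, so that
labels may be tokenized.
\end{itemize}
\end{definition}

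The \emph{size} of a network is its number of weights. We describe the
constructions by \emph{cubic circuits}. These are layered computations in
which each node is a polynomial of degree at most three in the inputs and the
nodes of earlier layers. The size of a circuit is its total number of
monomials.

\section{Main Results}\label{sec:main}

\subsection{Assumptions on Task-Space and Input-Domain Complexity}
\label{sec:assumptions}

The following are the assumptions of \cite{shi}, with the uniform bound scaled
to one. Covers have their centers in the set being covered.

\begin{assumption}[Task Space]\label{as:task}
For each $r\in(0,1]$, the family $\Mf$ has an $r$-cover in $L^2(\rho_x)$ of
size at most $C_{\mathcal M}r^{-d_f}$. Every $f\in\Mf$ satisfies $|f|\le1$ and
$|f(x)-f(x')|\le L_f\|x-x'\|_2^\alpha$. Here $C_{\mathcal M}\ge1$, $L_f>0$ and
$\alpha\in(0,1]$.
\end{assumption}

\begin{assumption}[Input Domain]\label{as:input}
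For each $r\in(0,1]$, the compact set $\Mx\subset[0,1]^d$ has a Euclidean
$r$-cover of size at most $C_{\mathcal X}r^{-d_x}$. Here $C_{\mathcal X}\ge1$
and $d_x\le d$.
\end{assumption}

We take $d_f\ge1$ and $p=d_x/\alpha>2$. The second condition is the regime in
which the rate $n^{-2/p}$ given by smoothness alone is slower than $1/n$. For
$s>0$ define
\begin{equation}\label{eq:kappa}
\kappa(s)=\frac{2}{2+\min\{s,p\}(1-2/p)},\qquad
\beta(s)=\tfrac12\min\{s,p\}\,\kappa(s).
\end{equation}
Then
\begin{equation}\label{eq:identity}
\kappa(s)+\beta(s)(1-2/p)=1,\qquad 2/p\le\kappa(s)<1,\qquad 0<\beta(s)\le1 .
\end{equation}
We abbreviate $\kappa=\kappa(d_f)$ and $\beta=\beta(d_f)$.

\subsection{Task Identification via a Polynomial POU}\label{sec:oracle}

A polynomial needs degree about $R/\epsilon$ to resolve distances of order
$\epsilon$ within a range $R$. Our oracle therefore has two stages. A linear
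stage moves every anchor to within $R\approx n^{-\kappa/2}$ of the unseen task.
A polynomial stage then selects among the corrected anchors. The results of this
subsection are proved in Appendix~\ref{app:oracle}.

Fix an $n^{-3/2}$-cover $h_1,\dots,h_K$ of $\Mf$. Repeating an anchor if
needed, we have $2\le K\le Cn^{3d_f/2}$. Let $h_*$ be an anchor nearest to $f$.
By Markov's inequality,
\begin{equation}\label{eq:nearest}
\PP\big\{\|f-h_*\|_n\le1/n\big\}\ge1-1/n .
\end{equation}
We also use Bernstein's inequality in the following form. If $0\le g\le9$ and
$\bar g$ is the average of $g$ over $N$ independent inputs, then
\begin{equation}\label{eq:bern}
\PP\big\{|\bar g-\EE g|\le\tfrac12\EE g+15u/N\big\}\ge1-2e^{-u},\qquad u>0 .
\end{equation}

The linear stage works in a subspace on which least squares is well
conditioned.

\begin{lemma}[Stable Subspace]\label{lem:subspace}
For every $m\ge2$ there is a finite orthonormal system
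$\phi=(\phi_1,\dots,\phi_v)^\top$ in $L^2(\rho_x)$ with
$\|\phi(x)\|_2^2\le2m$ on $\Mx$ and the following property. Each $f\in\Mf$ has
an approximant $w_f\in\operatorname{span}\phi$ such that
\[
|w_f|\le2,\qquad\|f-w_f\|^2\le Cm^{-\kappa}\log m .
\]
\end{lemma}

Take $m=n/(180\log n)$. Split $[n]$ into two sets $\cI_1,\cI_2$ of size at
least $n/3$, with empirical $L^2$ norms $\|\cdot\|_{(1)}$ and
$\|\cdot\|_{(2)}$. With $k_0=\lceil\log_2\log_2n\rceil$, define
\[
\widehat\Sigma=\frac1{|\cI_1|}\sum_{i\in\cI_1}\phi(x_i)\phi(x_i)^\top,\quad
\mathbf H=\prod_{j=0}^{k_0-1}\big(\bI+(\bI-\widehat\Sigma)^{2^j}\big),\quad
\cA u=\phi^\top\mathbf H\,\frac1{|\cI_1|}\sum_{i\in\cI_1}\phi(x_i)u(x_i).
\]
Thus $\cA$ is least squares with the inverse replaced by a truncated Neumann
series. The \emph{corrected anchors} and their validation errors are
\begin{equation}\label{eq:corrected}
F_l=h_l+\cA(f-h_l),\qquad t_l=\|f-F_l\|_{(2)} .
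\end{equation}
Both are computed from the context. The value $F_l(x_{n+1})$ is affine in the
labels, and $t_l^2$ is quadratic in them.

\begin{lemma}[Corrected Anchors]\label{lem:corrected}
Let $R=C_Rn^{-\kappa/2}\log n$ for a sufficiently large constant $C_R$. For
each $f\in\Mf$, with probability at least $1-C/n$ we have $\min_lt_l\le7/n$
and, for all $l\in[K]$,
\[
t_l\le R,\qquad \sup_{\Mx}|F_l|\le n,\qquad
\int\min\{(f-F_l)^2,4\}\,d\rho_x\le2t_l^2+\frac{C\log n}n .
\]
\end{lemma}

We would like to average the corrected anchors with $t_l\le\epsilon$. Their
number is unknown and can lie anywhere in $[1,K]$. Approximating its reciprocal
by a polynomial would multiply the degree by about $\sqrt K$. The next lemma
avoids this cost. It subsamples the anchors at increasing rates, and an exact
zero of a polynomial stops the process once a single anchor is isolated.

\begin{lemma}[Polynomial POU]\label{lem:pou}
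Let $K,n\ge2$, $0<\epsilon\le R$ and $\ell=\log(Kn)$. There are random
polynomials $\lambda_1,\dots,\lambda_K$ in $(t_1^2,\dots,t_K^2)$ with the
following properties, in which $C$ is absolute.
\begin{enumerate}
\item Every realization has degree at most $C\ell^9R/\epsilon$. It is computed
by a cubic circuit of depth at most $\log_3(R/\epsilon)+C\log\ell$ and size
polynomial in $K$, $\ell$ and $R/\epsilon$.
\item Fix $t\in[0,R]^K$ with $\min_lt_l\le\epsilon$. With probability at least
$1-1/n$ there is a probability vector $\lambda^\circ$ with
$\|\lambda-\lambda^\circ\|_1\le n^{-2}$ that is supported on at most $C\ell^4$
indices, all satisfying $t_l\le C\ell\epsilon$.
\end{enumerate}
\end{lemma}

The oracle combines the two stages:
\begin{equation}\label{eq:oracle}
\widehat f_\epsilon(\mathfrak s)
=\sum_{l=1}^K\lambda_l(t_1^2,\dots,t_K^2)\,F_l(x_{n+1}).
\end{equation}

\begin{proposition}[Error of the Oracle]\label{prop:oracle}
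For each instance and each $\epsilon\in[n^{-1/2},R]$, some fixed realization of
the polynomials in Lemma~\ref{lem:pou} gives
$\cL(\widehat f_\epsilon)\le C\epsilon^2\log^6n$.
\end{proposition}

\subsection{Degree and Depth Laws}

Our first theorem answers Q1.

\begin{theorem}[Degree Law]\label{thm:degree}
For every integer $D\ge1$,
\[
c\Big(\frac1n+\frac{n^{-\kappa}}{D^2}\Big)\le\cR_n(\cP_D)
\le(\log n)^C\Big(\frac1n+\frac{n^{-\kappa}}{D^2}\Big).
\]
The lower bound $c/n$ holds for the class of all predictors.
\end{theorem}

The coefficients of a predictor in $\cP_D$ may depend on all inputs jointly,
whereas a network must compute that dependence. The next theorem shows that
$O(\log\log n)$ layers are enough for this.

\begin{theorem}[Depth Law for Linear Attention]\label{thm:depth}
For every $L\ge1$,
\[
\cR_n(\cT_L^{\rm lin})\ge c\big(n^{-1}+9^{-L}n^{-\kappa}\big).
\]
For every $L\ge C\log\log n$, networks with $n^{C}$ weights per layer achieve
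\[
\cR_n(\cT_L^{\rm lin})\le(\log n)^C\big(n^{-1}+9^{-L}n^{-\kappa}\big).
\]
\end{theorem}

We draw three conclusions.

\textbf{Linear smoothers cannot have a dimension-free exponent.}
With label-independent tuning, $\cP_1$ contains Nadaraya--Watson and local
polynomial regression, kernel ridge regression, and any number of gradient
steps for least squares on fixed features. Even if the kernel or the features
are learned perfectly in pretraining, the best worst-case exponent is $\kappa$.
For $d_f\ge p$ this is the single-task exponent $2\alpha/d_x$.

\textbf{The required degree is a power of $n$.}
Risk $\widetilde O(1/n)$ is reached at degree
$\widetilde\Theta(n^{(1-\kappa)/2})$ and at depth
$(1-\kappa)\log_9n+O(\log\log n)$. If $\min\{d_f,p\}(1-2/p)>4$, then
$\kappa<1/3$. In that case even the rate $\widetilde O(n^{-1/3})$, which
\cite{shi} obtains with three Softmax blocks, takes $\Omega(\log n)$ layers of
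linear attention.

\textbf{Only the degree matters for the lower bound.}
It is unaffected by causal masks or by removing residual connections. If each
layer is followed by a polynomial feed-forward map of degree $b$, it holds with
$(3b)^{-2L}$ in place of $9^{-L}$. It does not cover ReLU layers or layer
normalization applied to label-dependent quantities.

\subsection{Normalized Scores and Tokenized Labels}

Two changes to the architecture escape Theorem~\ref{thm:depth}, to different
extents.

\begin{theorem}[Normalization and Tokenization]\label{thm:escape}
The following bounds hold, and the upper bounds are achieved with $n^C$ weights
per layer.
\begin{enumerate}
\item[(a)] $\cR_n(\cT_3^{\rm norm})\le C(\log n)/n$.
\item[(b)] $\cR_n(\cT_L^{\rm tok})\le C(\log n)/n$ for every
$L\ge C\log\log n$.
\item[(c)] $\cR_n(\cT_L^{\rm tok})\ge c\,n^{-\kappa(d_f/3^L)}$ for every
$L\ge1$.
\end{enumerate}
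\end{theorem}

We have $1-\kappa(d_f/3^L)\ge c3^{-L}$. By part (c), risk $\widetilde O(1/n)$
therefore forces $3^L=\Omega(\log n/\log\log n)$. Together with part (b), this
gives the second row of Table~\ref{tab:depth}.

Part (a) completes the answer to Q2. The classes $\cT^{\rm lin}$ and
$\cT^{\rm norm}$ have the same embeddings and the same form of scores, and
neither uses an exponential. The logarithmically many layers in
Theorem~\ref{thm:depth} are spent replacing the denominator.

\section{Related Work and Discussion}\label{sec:related}

\paragraph{Approximation and generalization perspectives.}
The model and the idea of averaging anchors with a POU are from \cite{shi}. A
subsequent paper studies kernel learning across tasks, including a low-rank
linear model \cite{shen2}. The constructions in \cite{kim,shen,ching} emulate
basis regression, Nadaraya--Watson regression and local polynomial regression,
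which are linear in the labels. Theorem~\ref{thm:degree} limits what such
estimators can gain from a nonlinear task family. The rate $(\log n)/n$ for
unrestricted estimators follows from classical bounds for finite classes, and
we use Theorem~\ref{thm:escape}(a) only as a point of comparison. Its weights
are a variant of Shepard's inverse-distance weights \cite{shepard}.

\paragraph{Limitations of linear attention.}
Sun, Jadbabaie and Azizan \cite{sun} record the degree bound $3^L$. They prove
that linear attention on raw Gaussian inputs cannot beat affine functions of
the query. Letey et al.\ \cite{letey} show that one reduced block extracts only
the linear Hermite component of a single-index target. These limitations
concern nonlinearity in the input, which our embeddings supply for free. Ours
comes from the shape of the task family. Duranthon et al.\ \cite{duranthon}
separate a Softmax layer from a linear one in single-location regression. We
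know of no earlier matching bounds in degree or depth for task families of
given covering dimension.

\paragraph{Polynomial estimators and decoders.}
The closest statistical work is that of Koehler and Risteski \cite{koehler}. In
a noisy sparse model, they show that polynomial regression needs degree nearly
logarithmic in the dimension to attain a nontrivial rate. Bamberger, Heckel and
Krahmer \cite{bamberger} use unions of lines, as we do, to rule out sparse
recovery by ReLU networks with one hidden layer. Buchfink, Glas and Haasdonk
\cite{buchfink} bound the error of polynomial decoders from below by a
Kolmogorov width whose index counts monomials. That count grows far too quickly
to give a factor $D^{-2}$ in our setting. The advantage of rational functions
over polynomials goes back to Newman \cite{newman}.

\paragraph{Sources of the techniques.}
The lower bound uses the interpolation formula of M.~Riesz that underlies
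Bernstein's derivative inequality \cite{zygmund}. Lemma~\ref{lem:subspace}
adapts the outlier removal of Dunagan and Vempala \cite{dunagan} to the
least-squares stability condition of \cite{cdl}. Lemma~\ref{lem:pou} builds on
isolation by subsampling \cite{vv}, on probabilistic polynomials for OR
\cite{abfr}, and on geometrically distributed radii as in \cite{linial}. Its
new feature is that it accepts real-valued distances with no gap and still
returns nearly convex weights.

\section{Proof of Main Results}\label{sec:proofs}

Lemmas~\ref{lem:star} and~\ref{lem:circuit} below are proved in
Appendix~\ref{app:tools}.

\subsection{A Hard Task Family and Proof of Theorem~\ref{thm:degree}}

\begin{lemma}[A Star of Tasks]\label{lem:star}
For every integer $k\ge1$ there are integers $r\le n$ and $K_0$, a number
$a\in(0,1/2]$, a domain $(\Mx,\rho_x)$ containing points $z_1,\dots,z_r$ of mass
$1/(2n)$ each, and a matrix $\sigma\in\{\pm1\}^{K_0\times r}$ with the
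following properties. Define $u_l(z_j)=a\sigma_{lj}$, and $u_l=0$ on the rest
of $\Mx$.
\begin{enumerate}
\item The domain and the family $\Mf=\{tu_l:|t|\le1,\ l\in[K_0]\}$ satisfy
Assumptions~\ref{as:task} and~\ref{as:input}.
\item We have $a^2r/n\ge c\,n^{-\kappa(d_f/k)}$, with $c$ independent of $k$.
\item Let $\sigma_{l,-j}$ denote row $l$ with entry $j$ deleted. For each
$j\in[r]$ and each polynomial $G$ of degree at most $k$, at least $K_0/4$ rows
satisfy $\sigma_{lj}G(\sigma_{l,-j})\le0$.
\end{enumerate}
There is also a choice with $r=K_0=1$ and $a\ge c$ that satisfies part 1.
\end{lemma}

Let $\mathcal E$ be the event that the query equals some $z_j$ and no context
input equals that point. Then
\begin{equation}\label{eq:E}
\PP(\mathcal E)=\frac r{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac r{4n}.
\end{equation}

The formula of M.~Riesz \cite[Ch.~X, \S3]{zygmund} states that every
trigonometric polynomial $S$ of degree at most $D$ satisfies
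\[
S'(0)=D\sum_{i=1}^{2D}(-1)^{i+1}w_iS(\theta_i),\qquad
\theta_i=\frac{(2i-1)\pi}{2D},\qquad w_i=\frac1{4D^2\sin^2(\theta_i/2)} .
\]
Clearly $w_i\ge1/(4D^2)$, and taking $S(\theta)=\sin D\theta$ shows that
$\sum_iw_i=1$. For an algebraic polynomial $q$ of degree at most $D$, apply the
formula to $q(\sin\theta)$. Cauchy--Schwarz gives
\begin{equation}\label{eq:riesz}
\sum_{i=1}^{2D}w_i\,q(\sin\theta_i)^2\ge\frac{q'(0)^2}{D^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
\textbf{Step 1: The degree-dependent lower bound.}
Take Lemma~\ref{lem:star} with $k=1$. Let $f=(\sin\theta_i)u_l$, where $l$ is
uniform and $i$ is drawn independently with probabilities $w_i$.

Let $T\in\cP_D$, and fix inputs in $\mathcal E$ with query $z_j$. Then $T$ is a
polynomial in the label vector. The label vector of $tu_l$ is $t\mathbf y_l$,
where $\mathbf y_l$ is the image of $\sigma_{l,-j}$ under a linear map that does
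not depend on $l$. The unclipped error
\[
q_l(t)=T(t\mathbf y_l)-ta\sigma_{lj}
\]
has degree at most $D$, and
$q_l'(0)=\langle\nabla T(0),\mathbf y_l\rangle-a\sigma_{lj}$. The first term is
a fixed linear function of $\sigma_{l,-j}$. By part 3 of the lemma,
$|q_l'(0)|\ge a$ for at least a quarter of the rows.

Fix such a row. If $|T((\sin\theta_i)\mathbf y_l)|\le1$ for all $i$, clipping
is inactive, and \eqref{eq:riesz} shows that the loss averaged over $i$ is at
least $a^2/D^2$. Otherwise the clipped error at some node is at least
$1-a\ge a$, and that node alone contributes at least $a^2/(4D^2)$. By
\eqref{eq:E},
\[
\cL(T)\ge\frac r{4n}\cdot\frac14\cdot\frac{a^2}{4D^2}
\ge\frac{c\,n^{-\kappa}}{D^2}.
\]

\textbf{Step 2: The lower bound $c/n$.}
Use the choice $r=K_0=1$, and let $f=\pm u_1$ with equal probabilities. On
$\mathcal E$ all labels vanish and the target is $\pm a$. Every predictor
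therefore has risk at least $a^2/(4n)\ge c/n$. The larger of the bounds in
Steps 1 and 2 is at least half their sum.

\textbf{Step 3: The upper bound.}
By Lemma~\ref{lem:pou}, the oracle \eqref{eq:oracle} has label degree at most
$D_0R/\epsilon$, where $D_0=C\log^9n$. If $D\ge D_0$, apply
Proposition~\ref{prop:oracle} with $\epsilon=\max\{n^{-1/2},D_0R/D\}$. If
$D<D_0$, predict $F_1(x_{n+1})$, which has degree one. By
Lemma~\ref{lem:corrected}, its risk is at most $CR^2\le CD_0^2R^2/D^2$. Both
cases give the stated bound.
\end{proof}

\begin{remark}[Uniform Inputs]
When $d_x=d$ and $d_f\ge p$, Step 1 also works for the uniform distribution on
$[0,1]^d$. Divide the cube into $r\in[2n,2^{d+1}n]$ equal subcubes, and replace
each point $z_j$ by a flat-topped bump of height $cr^{-1/p}$ in the $j$th
subcube. With probability at least $c$, the query lies on the flat top of a
subcube that contains no context input. The labels are then again linear in
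$\sigma_{l,-j}$.
\end{remark}

\subsection{Transformer Construction and Proof of Theorem~\ref{thm:depth}}

\begin{lemma}[Simulation of Cubic Circuits]\label{lem:circuit}
Suppose that each input of a cubic circuit of depth $L$ is a function of a
single token. Then a network in $\cT^{\rm tok}_{L+1}$ computes its output, with
size polynomial in $n$ and the size of the circuit. If each input is affine in
the label, the network lies in $\cT^{\rm lin}_{L+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
A layer of linear attention is a cubic map. Hence
$\cT_L^{\rm lin}\subset\cP_{3^L}$, and the lower bound follows from
Theorem~\ref{thm:degree}.

For the upper bound, take the numbers $y_i$, $\phi_j(x_i)$ and $h_l(x_i)$ as
circuit inputs. There are polynomially many of them, because
$v=\int\|\phi\|_2^2\,d\rho_x\le2m$. Repeated squaring computes $\mathbf H$ in
$O(k_0)=O(\log\log n)$ layers. A constant number of further layers gives all
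$t_l^2$ and $F_l(x_{n+1})$. By Lemmas~\ref{lem:pou} and~\ref{lem:circuit}, the
oracle is computed exactly by a linear-attention network of polynomial size and
depth at most
\[
\log_3(R/\epsilon)+L_0,\qquad L_0=C\log\log n .
\]
For $L\ge L_0$, choose $\epsilon=\max\{n^{-1/2},3^{L_0-L}R\}$ and give any
unused layers zero weights. Since $9^{L_0}$ is a power of $\log n$,
Proposition~\ref{prop:oracle} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:escape}}

\begin{proof}
Fix $f$. By \eqref{eq:nearest}, \eqref{eq:bern} and a union bound, with
probability at least $1-2/n$ we have $\|f-h_*\|_n\le1/n$ and, for all $l$,
\begin{equation}\label{eq:near}
\|f-h_l\|_n^2\le1/n\quad\Longrightarrow\quad\|f-h_l\|^2\le C(\log n)/n .
\end{equation}
In parts (a) and (b), the complementary event adds at most $8/n$ to the risk.

\textbf{Part (a).}
Take $P=n+1$. For $i\le n$ put $\mu_i=1/(2n)$ and $u_{li}=y_i-h_l(x_i)$. For
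the query put $\mu_{n+1}=1/2$ and $u_{l,n+1}=0$. The embedding has a row of
ones, position indicators, and the rows $\mu_i$, $u_{li}$ and
$\mu_i(3+u_{li})$. For each $l$ it also has a row equal to $h_l(x_{n+1})$ at the
query and zero elsewhere. All other rows start at zero and store results. Every
head below has identical score columns, so each stored result is available at
every token.

In layer 1, use two heads with values $u_{li}$, one with scores
$\mu_i(3+u_{li})>0$ and one with scores $\mu_i$. Writing bars for
$\mu$-averages, the difference of their outputs is
\[
\tau_l=\frac{3\bar u_l+\overline{u_l^2}}{3+\bar u_l}-\bar u_l
=\frac{\overline{u_l^2}-\bar u_l^2}{3+\bar u_l}.
\]
We have $\overline{u_l^2}=\frac12\|f-h_l\|_n^2$,
$\bar u_l^2\le\frac14\|f-h_l\|_n^2$ and $|\bar u_l|\le1$. Therefore
\[
\tfrac1{16}\|f-h_l\|_n^2\le\tau_l\le\tfrac14\|f-h_l\|_n^2 .
\]

In layer 2, let $s=\lceil3d_f/2\rceil+1$. For $j\in[s]$, head $(l,j)$ puts score
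$n^2\tau_l$ on token 1, score $j$ on token 2, and zero elsewhere. These scores
are bilinear in the position indicators and the stored or constant rows. The
value is the indicator of token 2, so the output is $j/(j+n^2\tau_l)$. By
partial fractions, a fixed linear combination of these outputs equals
\[
W_l=\prod_{j=1}^s\frac1{j+n^2\tau_l}>0 .
\]

In layer 3, head $l$ puts score $W_l$ on the query and score
$\sum_{k\ne l}W_k$ on token 1. Its value is the row holding $h_l(x_{n+1})$.
The heads add up to $\sum_lW_lh_l(x_{n+1})/\sum_lW_l$.

On the good event, $W_*\ge1/(s+1)!$. Every anchor with $\|f-h_l\|_n^2>1/n$ has
$W_l\le(16/n)^s$, so these anchors have total normalized weight at most
$CKn^{-s}\le C/n$. Convexity of $\|\cdot\|^2$ and \eqref{eq:near} prove (a).

\textbf{Part (b).}
We use the classical randomized zero test \cite{abfr}. For $b\in\{0,1\}^k$, form
\[
\prod_{s=1}^{\lceil\log_2k\rceil+1}\ \prod_{\nu=1}^M
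\Big(1-\sum_{i\in B_{s\nu}}b_i\Big),
\]
where $B_{s\nu}$ contains each index independently with probability $2^{-s}$.
The product equals one if $b=0$. If $b$ has $N\ge1$ ones, some rate $q=2^{-s}$
satisfies $1/4<qN\le1/2$. Each factor at that rate vanishes with probability
$qN(1-q)^{N-1}\ge1/8$. The test thus errs with probability at most $e^{-M/8}$.

Let the embedding supply the bits $b_{li}=1\{|y_i-h_l(x_i)|>n^{-1/2}\}$. Use
$K$ tests to compute $c_l=1\{b_{l1}=\dots=b_{ln}=0\}$. Use $K-1$ further tests
to compute
\[
\sum_lc_l\,1\{c_1=\dots=c_{l-1}=0\}\,h_l(x_{n+1}).
\]
With $M=\lceil8\log(2Kn)\rceil$, all tests are correct on their intended inputs
with probability at least $1-1/n$. On the good event $c_*=1$, so the output is
an anchor with $\|f-h_l\|_n^2\le1/n$. Apply \eqref{eq:near}, average over $f$,
and fix the best realization of the random sets. The circuit has depth
$O(\log\log n)$, and Lemma~\ref{lem:circuit} proves (b).

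\textbf{Part (c).}
Take Lemma~\ref{lem:star} with $k=3^L$, and let $f=u_l$ with $l$ uniform. Fix
inputs in $\mathcal E$ with query $z_j$. Each embedded token is a function of at
most one entry of $\sigma_{l,-j}$, and every function of one sign is affine.
The output is therefore a polynomial of degree at most $k$ in $\sigma_{l,-j}$.
For at least a quarter of the rows it is zero or has the wrong sign, and
clipping preserves signs. By \eqref{eq:E}, the risk is at least
$a^2r/(16n)\ge cn^{-\kappa(d_f/k)}$.
\end{proof}

\section{Conclusion}

Up to logarithmic factors, label degree $D$ improves the worst-case risk of
linear smoothers on task families of finite covering dimension by the factor
$D^2$, until the risk reaches $1/n$. Linear attention attains this tradeoff. It
consequently needs logarithmic depth for a rate that three normalized layers
achieve.

Our upper bounds are approximation results in exact arithmetic. Their weights
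and input features depend on the instance, and we have not bounded the weights
or the amount of pretraining needed to find them. We also leave open the
corresponding laws for noisy labels and for $d_f<1$, and the exact risk at
depths below $C\log\log n$.

\appendix
\section*{Appendix}

\section{Proofs for the Polynomial Oracle}\label{app:oracle}

\subsection{Proof of Lemma~\ref{lem:subspace}}

We use the span of a coarse task cover on the part of the domain where it has
bounded leverage, and piecewise constants on the rest.

\begin{proof}
Put $r=m^\beta$.

\textbf{Step 1: Removing points of high leverage.}
We construct a set $G\subset\Mx$ with
\begin{equation}\label{eq:outliers}
\rho_x(G^c)\le Cr(\log m)/m
\end{equation}
and prove the lemma on $G$. If $d_f\ge p$, then $r=m$ and we take
$G=\emptyset$. Otherwise, let $g=(g_1,\dots,g_k)^\top$ list a cover of $\Mf$ at
radius $r^{-1/d_f}=m^{-\kappa/2}$, with $k\le C_{\mathcal M}r$. Starting from
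$G_0=\Mx$, define
\[
\Sigma_j=m^{-2}\bI+\int_{G_j}gg^\top d\rho_x,\qquad
G_{j+1}=\{x\in G_j:g(x)^\top\Sigma_j^{-1}g(x)\le m\},\qquad G=\bigcap_jG_j .
\]
Concavity of $\log\det$ gives
\[
\log\det\Sigma_j-\log\det\Sigma_{j+1}
\ge\operatorname{tr}\big(\Sigma_j^{-1}(\Sigma_j-\Sigma_{j+1})\big)
\ge m\,\rho_x(G_j\setminus G_{j+1}).
\]
Also $m^{-2k}\le\det\Sigma_j\le(1+m^{-2})^k$, where the upper bound is
Hadamard's inequality. Summing over $j$ gives
$\rho_x(G^c)\le k\log(1+m^2)/m$, which is \eqref{eq:outliers}.

Let $(\mu_e,e)$ run over an orthonormal eigensystem of $\int_Ggg^\top d\rho_x$.
Letting $j\to\infty$ in the definition of $G_{j+1}$ shows that
\[
\sum_e\frac{(e^\top g(x))^2}{\mu_e+m^{-2}}\le m,\qquad x\in G .
\]
Include in $\phi$ the functions $\mu_e^{-1/2}1_G\,e^\top g$ with
$\mu_e\ge m^{-2}$. They are orthonormal, and their squares sum to at most $2m$.
The omitted directions satisfy $\sum(e^\top g)^2\le2/m$ on $G$. Hence each
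$g_i1_G$ is uniformly within $\sqrt{2/m}\le1$ of a function in the span.

On $G$, let $w_f$ be this approximant of the $g_i$ nearest to $f$. Then
$|w_f|\le2$ and $\int_G(f-w_f)^2d\rho_x\le2m^{-\kappa}+4/m$.

\textbf{Step 2: Piecewise constants on the removed set.}
For each $j\ge0$, Assumption~\ref{as:input} gives a Borel partition of $\Mx$
into at most $C_{\mathcal X}2^{jp}$ cells of diameter at most
$2\cdot2^{-j/\alpha}$. Every task oscillates by at most $2L_f2^{-j}$ on such a
cell.

Set $J=\lceil p^{-1}\log_2r\rceil$ and $O_J=G^c$. For $j=J,\dots,0$, intersect
$O_j$ with the cells of level $j$. Call the intersections of mass at least
$1/m$ \emph{pieces}, and let $O_{j-1}$ be the union of the others. Then
$\rho_x(O_{j-1})\le C_{\mathcal X}2^{jp}/m$.

Add the normalized indicators of all pieces to $\phi$. Their supports are
disjoint from each other and from $G$, and their squares are at most $m$. On
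each piece let $w_f$ equal the value of $f$ at one point of that piece. On
$O_{-1}$ put $w_f=0$. By \eqref{eq:outliers} and $p>2$,
\[
\int_{G^c}(f-w_f)^2d\rho_x
\le\rho_x(O_{-1})+C\sum_{j=0}^J4^{-j}\rho_x(O_j)
\le\frac{Cr^{1-2/p}\log m}m .
\]
By \eqref{eq:identity}, the right side equals $Cm^{-\kappa}\log m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corrected}}

\begin{proof}
Consider $v$ orthonormal functions with $\|\phi\|_2^2\le2m$. The matrix
Chernoff inequality \cite[Theorem~1.1]{tropp} implies that their empirical Gram
matrix on $N$ independent inputs is within $1/2$ of $\bI$ in operator norm,
except with probability at most $2v\exp(-N/(20m))$. Here $v\le2m$ and
$N\ge n/3$. Thus both $\cI_1$ and $\cI_2$ have this property with probability
at least $1-2n^{-2}$.

On this event, $\mathbf H=\sum_{j<2^{k_0}}(\bI-\widehat\Sigma)^j$ satisfies
$\|\mathbf H\|\le2$ and
$\|\bI-\mathbf H\widehat\Sigma\|\le2^{-2^{k_0}}\le1/n$. For every function $u$
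and every $w\in\operatorname{span}\phi$, it follows that
\begin{equation}\label{eq:A}
\|\cA u\|\le\sqrt6\,\|u\|_{(1)},\qquad
\|\cA u\|_{(2)}\le3\|u\|_{(1)},\qquad
\|w-\cA w\|_{(2)}\le2\|w\|/n .
\end{equation}
The first inequality gives $|F_l|\le1+2\sqrt{12m}\le n$.

Next, $f-F_l=(f-h_l)-\cA(f-h_l)$. On the event in \eqref{eq:nearest}, both
empirical norms of $f-h_*$ are at most $\sqrt3/n$. Hence
$t_*\le4\sqrt3/n\le7/n$.

For $u\in\{f,h_1,\dots,h_K\}$, the bounds \eqref{eq:A} give
\[
\|u-\cA u\|_{(2)}\le\|u-w_u\|_{(2)}+3\|u-w_u\|_{(1)}+4/n .
\]
Apply \eqref{eq:bern} to $(u-w_u)^2\le9$, and use Lemma~\ref{lem:subspace} and a
union bound. With probability at least $1-1/n$, all these quantities are at
most $Cn^{-\kappa/2}\log n$. The triangle inequality then gives $t_l\le R$.

Finally, condition on the inputs indexed by $\cI_1$, which fixes every $F_l$.
The function $\min\{(f-F_l)^2,4\}$ has average at most $t_l^2$ over $\cI_2$.
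Another use of \eqref{eq:bern} and a union bound give the last assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pou}}

We use a standard approximation of the sign function
\cite[Lemma~25]{gilyen}. For $\delta>0$ and $\eta\in(0,1/2)$, there is a
polynomial $Q$ of degree $O(\delta^{-1}\log(1/\eta))$ with $|Q|\le1$ on
$[-2,2]$ and $|Q(x)-\operatorname{sign}x|\le\eta$ for $\delta\le|x|\le2$.

\begin{proof}
\textbf{Step 1: Construction.}
With a large absolute constant $C_1$, set
\[
I=\lceil\log_2K\rceil,\quad M=\lceil C_1\ell\rceil,\quad J=(I+1)^2M,\quad
U=K^{M+3},\quad\eta=(8JK^2U^Jn^2)^{-1}.
\]
Then $\log(1/\eta)=O(\ell^5)$. Let $\varrho_i=(i+1)\epsilon$ for
$0\le i\le I+1$. For $0\le i\le I$ there is a polynomial $\chi_i$ of degree at
most $N=O(\ell^5R/\epsilon)$ such that, for $t\in[0,R]$,
\[
0\le\chi_i(t^2)\le1,\qquad
\chi_i(t^2)\ge1-\eta\ \text{ if }t\le\varrho_i,\qquad
\chi_i(t^2)\le\eta\ \text{ if }t>\varrho_{i+1}.
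\]
Indeed, take $\chi_i=1$ if $\varrho_{i+1}\ge R$. Otherwise take
$\delta=\epsilon/(2R)$ and $b=\varrho_i+\epsilon/2$, and let $\chi_i(t^2)$ be the
even polynomial $\frac14\big(1+Q(\frac{b-t}R)\big)\big(1+Q(\frac{b+t}R)\big)$.

Run $M$ independent \emph{trials} of each type $(s,i)$, where $1\le s\le I+1$
and $0\le i\le I$. Number them $j=1,\dots,J$ in order of nonincreasing $s$. A
trial $j$ of type $(s,i)$ draws a set $B_j\subset[K]$ that contains each index
independently with probability $2^{-s-i}$. Put
\[
\chi_{jl}=1\{l\in B_j\}\chi_i(t_l^2),\qquad S_j=\sum_l\chi_{jl},\qquad
\psi(S)=(1-S)^2\Big(1-\frac SM\Big)^M .
\]
Since $\psi(0)=1$, the function $\omega(S)=(1-\psi(S))/S$ is a polynomial.
Define
\begin{equation}\label{eq:lambda}
\lambda_l=\sum_{j=1}^J\chi_{jl}\,\omega(S_j)\prod_{j'<j}\psi(S_{j'}).
\end{equation}

The degree is at most $(M+2)JN=O(\ell^9R/\epsilon)$. A cubic circuit computes
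all powers $(t_l^2)^k$ with $k\le N$ in $\lceil\log_3N\rceil$ layers. One more
layer gives all $\chi_{jl}$ and $S_j$, and $O(\log M+\log J)$ further layers
give \eqref{eq:lambda}. The size is polynomial in $K$, $J$ and $N$. This proves
part 1.

\textbf{Step 2: An anchor is isolated before any trial is crowded.}
Fix $t$. In a trial of type $(s,i)$, call an index \emph{inner} if
$t_l\le\varrho_i$ and \emph{near} if $t_l\le\varrho_{i+1}$. Call the trial
\emph{crowded} if it samples at least $M$ near indices. Call it
\emph{isolating} if it samples exactly one near index and that index is inner.

Let $N_i=\#\{l:t_l\le\varrho_i\}$ and $\Lambda=\max_{0\le i\le I+1}2^{-i}N_i$.
Since $N_0\ge1$, we have $1\le\Lambda\le K$. The maximum is attained at some
$i^*\le I$, because $2^{-I-1}K<1$. Set $s^*=\lceil\log_2\Lambda\rceil+1$. Then
$1\le s^*\le I+1$ and $1/4<2^{-s^*}\Lambda\le1/2$.

A trial with $s\ge s^*$ samples on average
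$2^{-s-i}N_{i+1}\le2^{1-s}\Lambda\le1$ near indices. It is therefore crowded
with probability at most $1/M!$. A trial of type $(s^*,i^*)$ has a rate
$q\le1/2$ with $qN_{i^*}>1/4$ and $qN_{i^*+1}\le1$. Since $1-q\ge4^{-q}$, it is
isolating with probability
\[
qN_{i^*}(1-q)^{N_{i^*+1}-1}\ge1/16 .
\]
For large $C_1$ we have $J/M!+e^{-M/16}\le1/n$. Thus, with probability at least
$1-1/n$, there is an isolating trial $j^*$ such that no trial $j\le j^*$ is
crowded. We work on this event.

\textbf{Step 3: The weights.}
On $[0,M]$ we have $0\le\psi(S)\le(1-S)^2e^{-S}\le1$. We also have
$0\le\omega\le3$ there, since $\psi(S)\ge(1-S)^3\ge1-3S$ on $[0,1]$. On $[0,K]$,
which contains every $S_j$, both $|\psi|$ and $|\omega|$ are at most $U$.

For $j\le j^*$ we have $S_j\le M-1+K\eta\le M$. Moreover,
$|S_{j^*}-1|\le K\eta$, so $\psi(S_{j^*})\le K\eta$. The terms of
\eqref{eq:lambda} with $j\le j^*$ are therefore nonnegative. Their sum over $j$
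and $l$ telescopes to
\[
1-\prod_{j\le j^*}\psi(S_j)\in[1-K\eta,1].
\]
Among these terms, those in which $l$ is not near for trial $j$ total at most
$3JK\eta$. Every term with $j>j^*$ contains the factor $\psi(S_{j^*})$, so the
absolute values of all such terms total at most $JK^2U^J\eta$.

Let $\lambda'$ collect the remaining terms, those with $j\le j^*$ and $l$ near.
It is nonnegative, with total mass in $[1-4JK\eta,1]$. Put
$\lambda^\circ=\lambda'/\|\lambda'\|_1$. Then
\[
\|\lambda-\lambda^\circ\|_1\le7JK\eta+JK^2U^J\eta\le n^{-2}.
\]
The support of $\lambda^\circ$ has at most $JM=O(\ell^4)$ indices, each with
$t_l\le(I+2)\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}

\begin{proof}
Draw the polynomials independently of the task and the prompt, and fix $f$.
Since $7/n\le\epsilon$, the conclusions of Lemmas~\ref{lem:corrected}
and~\ref{lem:pou} hold together with probability at least $1-C/n$. This event
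and the vector $\lambda^\circ$ do not depend on the query.

On this event, $\widehat f_\epsilon$ is uniformly within $1/n$ of
$\sum_l\lambda_l^\circ F_l$. The error of a convex combination is at most the
largest error of its terms, and a clipped error is at most $2$. Hence, at every
query,
\[
\big(\pi(\widehat f_\epsilon)-f\big)^2
\le2n^{-2}+2\sum_{l:\lambda_l^\circ>0}\min\{(F_l-f)^2,4\}.
\]
Since $\ell\le C\log n$, the integral of the right side is at most
\[
C\log^4n\,\big(\epsilon^2\log^2n+(\log n)/n\big)\le C\epsilon^2\log^6n .
\]
The complementary event contributes at most $C/n\le C\epsilon^2$. After
averaging over $f\sim\rho_f$, some realization of the polynomials attains this
bound.
\end{proof}

\section{Proofs of the Lower-Bound and Simulation Lemmas}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:star}}

\begin{proof}
Put $s=d_f/k$, $r=\lfloor n^{\beta(s)}\rfloor$, $K_0=64r^k$ and
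$a=c_0r^{-1/p}$, where $c_0\le1/2$ is a small constant. Since
$n^{\beta(s)}/2\le r\le n^{\beta(s)}$, the identity in \eqref{eq:identity} gives
\begin{equation}\label{eq:size}
\tfrac12c_0^2n^{-\kappa(s)}\le a^2r/n\le c_0^2n^{-\kappa(s)} .
\end{equation}
This proves part 2.

\textbf{Step 1: The domain.}
Let $b=\lceil(r+1)^{1/d}\rceil$ and $N=b^d$, so that $r<N\le2^{d+1}r$. Let
$\Mx=\Delta\{0,\dots,b-1\}^d$ with $\Delta=N^{-1/d_x}/(2\sqrt d)$. This grid lies
in $[0,1]^d$ because $d_x\le d$. Give $r$ of its points mass $1/(2n)$ each, and
spread the remaining mass evenly over the others.

For a radius $\delta\le N^{-1/d_x}$, the grid itself is a cover of size
$N\le\delta^{-d_x}$. For $N^{-1/d_x}<\delta\le1$, cut a cube of side $b\Delta$
containing the grid into $\lceil\sqrt d\,b\Delta/\delta\rceil^d$ subcubes of
diameter at most $\delta$. Choose one grid point from each subcube that contains
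any. The number of points chosen is either one or at most
\[
(2\sqrt d\,b\Delta/\delta)^d=N(N^{-1/d_x}/\delta)^d\le\delta^{-d_x}.
\]
Thus Assumption~\ref{as:input} holds.

\textbf{Step 2: The tasks.}
Since $\Delta^\alpha\ge cr^{-1/p}$, a small $c_0$ ensures
$2a\le L_f\Delta^\alpha$. This gives the H\"older condition.

Let $\gamma=\|u_l\|=(a^2r/(2n))^{1/2}$. For $\delta\ge\gamma$, the zero function
is a $\delta$-cover of $\Mf$. For $\delta<\gamma$, each segment is covered by
$\lceil\gamma/\delta\rceil\le2(\gamma/\delta)^{d_f}$ balls, where we use
$d_f\ge1$. By \eqref{eq:kappa}, $k\beta(s)\le d_f\kappa(s)/2$. Together with
\eqref{eq:size}, this gives
\[
2K_0\gamma^{d_f}\le128\,c_0^{d_f}n^{k\beta(s)-d_f\kappa(s)/2}\le1
\]
for $c_0\le1/128$. Hence Assumption~\ref{as:task} holds. Steps 1 and 2 also
apply with $r=K_0=1$ and $a=c_0$, since then $2K_0\gamma^{d_f}\le2c_0\le1$.

\textbf{Step 3: The signs.}
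Draw the entries of $\sigma$ independently and uniformly. Fix $j$ and condition
on the other columns. As $G$ varies, the vectors
$(G(\sigma_{l,-j}))_{l\le K_0}$ form a linear space of dimension at most
$v=r^k$. The positivity sets of such a space have VC dimension at most $v$. By
the Sauer--Shelah lemma there are at most $(eK_0/v)^v=(64e)^v$ of them.

Identify each positivity set with a vector in $\{\pm1\}^{K_0}$. If part 3 fails
for $j$, one of these vectors agrees with column $j$ in more than $3K_0/4$
places. By Hoeffding's inequality, a fixed vector does so with probability at
most $e^{-K_0/8}=e^{-8v}$. The total failure probability is at most
$r(64e)^ve^{-8v}\le re^{-2v}<1$, so a suitable matrix exists.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:circuit}}

\begin{proof}
Take $P=n+1$. Let row 1 of $\bZ_0$ consist of ones, and let row 2 be the
indicator of the query. Give each circuit input its own row, which holds its
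value at the relevant token and zero elsewhere. Add a workspace row, initially
zero, for each input and each node of the circuit.

A head with $\mathbf V=\theta\,\mathbf e_o\mathbf e_a^\top$ and
$\mathbf W=\mathbf e_b\mathbf e_c^\top$ adds
\[
\theta\Big(\sum_t\bZ_{at}\bZ_{bt}\Big)\bZ_{cj}
\]
to entry $(o,j)$. In the first layer, take $a$ to be an input row, with $b=1$,
$c=2$ and $\theta=1$. This copies the input into its workspace row, in the query
column only.

In later layers, choose $a,b,c$ among row 2 and the workspace rows. These rows
vanish outside the query column. The head therefore adds
$\theta\bZ_{a,n+1}\bZ_{b,n+1}\bZ_{c,n+1}$ to the query column and leaves the
other columns unchanged. Row 2 supplies the constant one, so every monomial of
degree at most three is obtained with one head. Each network layer thus
evaluates one circuit layer, and the readout selects the output node.
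\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abfr} J.~Aspnes, R.~Beigel, M.~Furst and S.~Rudich. The expressive
power of voting polynomials. \emph{Combinatorica} 14, 1994.

\bibitem{bamberger} S.~Bamberger, R.~Heckel and F.~Krahmer. Approximating
positive homogeneous functions with scale invariant neural networks.
arXiv:2308.02836.

\bibitem{buchfink} P.~Buchfink, S.~Glas and B.~Haasdonk. Approximation bounds
for model reduction on polynomially mapped manifolds. arXiv:2312.00724.

\bibitem{ching} M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood and
R.~J. Samworth. Efficient and minimax optimal in-context nonparametric
regression with transformers. arXiv:2601.15014.

\bibitem{cdl} A.~Cohen, M.~A. Davenport and D.~Leviatan. On the stability and
accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.

\bibitem{dunagan} J.~Dunagan and S.~Vempala. Optimal outlier removal in
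high-dimensional spaces. \emph{J. Comput. System Sci.} 68, 2004.

\bibitem{duranthon} O.~Duranthon, P.~Marion, C.~Boyer, B.~Loureiro and
L.~Zdeborov\'a. Statistical advantage of softmax attention: insights from
single-location regression. Preprint, 2025.

\bibitem{garg} S.~Garg, D.~Tsipras, P.~Liang and G.~Valiant. What can
transformers learn in-context? A case study of simple function classes.
\emph{NeurIPS}, 2022.

\bibitem{gilyen} A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe. Quantum singular
value transformation and beyond. \emph{STOC}, 2019. Full version:
arXiv:1806.01838.

\bibitem{kathar} A.~Katharopoulos, A.~Vyas, N.~Pappas and F.~Fleuret.
Transformers are RNNs: fast autoregressive transformers with linear attention.
\emph{ICML}, 2020.

\bibitem{kim} J.~Kim, T.~Nakamaki and T.~Suzuki. Transformers are minimax
optimal nonparametric in-context learners. \emph{NeurIPS}, 2024.

\bibitem{koehler} F.~Koehler and A.~Risteski. Representational power of ReLU
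networks and polynomial kernels: beyond worst-case analysis. arXiv:1805.11405.

\bibitem{letey} M.~Letey, A.~Rysmakhanov, Y.~M. Lu, C.~Pehlevan and
J.~Zavatone-Veth. What can linear attention learn from nonlinear teachers
in-context? arXiv:2610.10761.

\bibitem{linial} N.~Linial and M.~Saks. Low diameter graph decompositions.
\emph{Combinatorica} 13, 1993.

\bibitem{newman} D.~J. Newman. Rational approximation to $|x|$.
\emph{Michigan Math. J.} 11, 1964.

\bibitem{shen2} Z.~Shen, A.~Cloninger, R.~Lai and W.~Liao. Transformers as
adaptive kernel learners across tasks for in-context learning.
arXiv:2610.24441.

\bibitem{shen} Z.~Shen, A.~Hsu, R.~Lai and W.~Liao. Understanding in-context
learning on structured manifolds: bridging attention to kernel methods.
Preprint, 2025.

\bibitem{shepard} D.~Shepard. A two-dimensional interpolation function for
irregularly-spaced data. \emph{Proc. 23rd ACM National Conference}, 1968.

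\bibitem{shi} Z.~Shi, R.~Lai, A.~Cloninger and W.~Liao. Transformers as
cross-task learners: shared structure drives sample efficiency in in-context
learning. arXiv:2609.29060.

\bibitem{sun} H.~Sun, A.~Jadbabaie and N.~Azizan. On the role of transformer
feed-forward layers in nonlinear in-context learning. arXiv:2501.18187.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{vv} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting
unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.

\bibitem{oswald} J.~von Oswald, E.~Niklasson, E.~Randazzo, J.~Sacramento,
A.~Mordvintsev, A.~Zhmoginov and M.~Vladymyrov. Transformers learn in-context
by gradient descent. \emph{ICML}, 2023.

\bibitem{zygmund} A.~Zygmund. \emph{Trigonometric Series}, Vol.~II, 2nd ed.
Cambridge University Press, 1959.

\end{thebibliography}

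\end{document}
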